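# Limits of Leader-follower Consensus under Prescribed Performance: A Critical Chain Length and a Rate Barrier for Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large an initial disagreement the leaders of a unit-weight first order consensus network can handle, using arbitrary inputs, when every relative position must stay inside the funnel $\pm[(\rho_0-\rho_\infty)e^{-lt}+\rho_\infty]$. For a long chain led from one end and any fixed decay rate $l$, we find a sharp critical length. For $l\le4$ it is $\sqrt{2/l}\,\ln(\rho_0/\rho_\infty)$. A chain that is shorter by a fixed factor tolerates initial errors exponentially larger than $\rho_\infty$, and we determine the exponent. A chain that is longer by a fixed factor tolerates only $(1+o(1))\rho_\infty$, and zero input already tolerates $\rho_\infty$. We also prove a spectral bound for every connected graph and every leader placement. For $l>1$, it implies that no tree with sufficiently few leaders beats the uncontrolled star on the exponential scale, provided $\rho_0/\rho_\infty$ is superpolynomial in the number of agents.

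## I. INTRODUCTION

Under the first order consensus protocol [15], each agent moves towards its neighbours. In a leader-follower network, some agents also receive an external input, and the others can be influenced only through the protocol. Prescribed performance control (PPC) [2] asks that errors stay inside a funnel that shrinks at a chosen rate $l$ from a width $\rho_0$ to a width $\rho_\infty>0$.

Chen and Dimarogonas [7] applied PPC to the leaders alone. They gave a sufficient condition on $l$ for trees, showed that a star admits $l\le1$, and concluded that a chain can end in at most three followers. Later work treats formations and graphs with cycles [8], [9], and gives topological conditions for feasibility [10]. These results concern one control law and require success from every initial state in the funnel. They leave open how much a better law, or a funnel that starts wider than the initial errors, can gain.

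Two other lines of research are related. The first bounds eigenvalues of controllability Gramians and shows that control energy can be exponential in the number of states per input [1], [16], [17]. The second concerns the price of fast convergence, including peaking [19], rapid stabilization of the heat equation [20], and fast null control [11], [14]. For one-dimensional null control the optimal constant follows from work of Lissy; see [12]. In our problem the whole trajectory is constrained, but an error $\rho_\infty$ is always permitted. The critical length comes from the interaction of these two features.

In this work, we study the largest initial error $r^*$ that the leaders can always handle. Let $n$ be the number of agents, $k$ the number of leaders, and $T=l^{-1}\ln(\rho_0/\rho_\infty)$. All edges share one symmetric funnel, and $l$ is fixed in asymptotic statements. The contributions are:

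i) an upper bound on $r^*$ for every connected graph and every leader placement (Theorem 1);

ii) the exact exponential order of $r^*$ for a chain led from one end, when $n\to\infty$ and $T/n$ has a finite positive limit (Theorem 2);

iii) the critical length of such a chain, for every $l>0$ (Theorem 3);

iv) the bound $r^*\le\rho_\infty e^{(1+o(1))T}$ for all trees when $l>1$, $\ln n=o(T)$ and $kT=o(n)$, which the star attains without control (Proposition 1).

The proofs build on the moment method [11], constrained equilibrium measures [3], [18], their superposition formula [5], and Chebyshev expansions in the spirit of [6].

Section II formulates the problem, and Section III states and proves the results. Section IV gives examples, and Section V concludes.

## II. PRELIMINARIES AND PROBLEM STATEMENT

### A. Graph Theory

Let $\mathcal G$ be a connected simple undirected graph on $n$ vertices, with incidence matrix $D$, Laplacian $L=DD^\top$ and edge Laplacian $L_e=D^\top D$ [13]. We use three standard facts. First, $\|L\|\le n$. Second, every nonzero eigenvalue of $L$ is at least $n^{-2}$. Third, for a tree the product of the nonzero eigenvalues is $n$, by the matrix-tree theorem.

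Unmarked norms are Euclidean or spectral, $L^2$ means $L^2(0,\infty)$, and $s_+=\max(s,0)$. The symbol $C_l$ denotes constants that depend only on $l$.

### B. System Description

The first $n-k\ge1$ agents are followers and the last $k\ge1$ are leaders. Their scalar positions obey

$$\dot x=-Lx+Bu,\qquad B=\begin{bmatrix}0\\ I_k\end{bmatrix}.\tag{1}$$

The vector of relative positions is $\bar x=D^\top x$. Any locally integrable input is allowed, and it may depend on the entire initial state. Our impossibility results therefore cover centralized, nonlinear and high-gain laws.

### C. Prescribed Performance Control

Given $l>0$ and $\rho_0>\rho_\infty>0$, let $\rho(t)=(\rho_0-\rho_\infty)e^{-lt}+\rho_\infty$. An input is *successful* if $\|\bar x(t)\|_\infty<\rho(t)$ for all $t\ge0$ and $\bar x(t)\to0$. This is the specification of [7] with a common performance function and overshoot parameters $M_{ij}=1$. Note that

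$$\rho_0e^{-lT}=\rho_\infty,\qquad \rho_0e^{-lt}\le\rho(t)\le\rho_0e^{-lt}+\rho_\infty.\tag{2}$$

### D. Problem Statement

**Definition 1.** The *tolerance* $r^*$ is the supremum of all $r$ such that every initial state with $\|\bar x(0)\|_\infty\le r$ admits a successful input.

Clearly $r^*\le\rho_0$. The question in [7] is when a particular law achieves equality.

**Problem 1.** Determine how $r^*$ depends on the graph, the number of leaders and the performance function.

## III. MAIN RESULTS

We first treat general graphs, then chains, and finally stars. The following is a weak form of the $L^2$ Markov inequality for exponential sums [4].

**Lemma 1.** Let $f$ be a linear combination, with real scalar or vector coefficients, of at most $n$ exponentials $e^{-p_jt}$ with $0<p_j\le l$. Then

$$\|\dot f\|_{L^2}\le2nl\|f\|_{L^2},\qquad \sup_{t\ge0}\|f(t)\|\le2\sqrt{nl}\,\|f\|_{L^2}.$$

*Proof.* Let $\partial$ denote differentiation on the span of the distinct exponentials. The operator $-(\partial+\partial^*)$ has quadratic form $f(0)^2\ge0$ and trace $2\sum p_j\le2nl$. Its Frobenius norm is at most its trace, so

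$$2\|\partial\|_F^2+2\sum p_j^2=\|\partial+\partial^*\|_F^2\le(2nl)^2.$$

This gives the first bound, componentwise. The second follows from $\|f(t)\|^2\le2\|f\|_{L^2}\|\dot f\|_{L^2}$. ∎

The next lemma bounds the tolerance even though the input is unconstrained.

**Lemma 2.** Let $\phi\ne0$ be a combination of eigenvectors of $L$ with eigenvalues in $(0,l)$, and let $\gamma(t)=B^\top e^{(L-lI)t}\phi$. Then

$$r^*\|\phi\|\le C_l\,n^{5/2}(1+\sqrt T)\left(\rho_\infty\|e^{LT}\phi\|+\rho_0\|\gamma\|_{L^2}\right).\tag{3}$$

*Proof.* Take $r<r^*$, the initial state $x(0)=r\phi/(2\|\phi\|)$, and a successful input. Agent 1 is a follower, so $|\dot x_1|\le n\rho$. Also $|x_i-x_1|\le n\rho$ for all $i$. By (2), the vector $y(t)=x(t)-x_1(T)\mathbf 1$ satisfies

$$\|y(t)\|\le2n^{3/2}(1+1/l)\rho_0e^{-lt},\qquad 0\le t\le T.$$

We have $\frac{d}{dt}(\phi^\top e^{Lt}y)=e^{lt}\gamma^\top u$ and $u=B^\top(\dot y+Ly)$. Since $\phi\perp\mathbf 1$, integration by parts gives

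$$\frac r2\|\phi\|=\phi^\top e^{LT}y(T)-\Big[e^{lt}\gamma^\top B^\top y\Big]_0^T+\int_0^Te^{lt}\Big((\dot\gamma+l\gamma)^\top B^\top y-\gamma^\top B^\top Ly\Big)dt.$$

Now apply the bound on $y$, the Cauchy–Schwarz inequality and Lemma 1. ∎

**Theorem 1.** Consider (1) on any connected graph with any $k$ leaders. For $0<a<l$, let

$$\Pi_a=\prod_{0<\lambda_j\le a}\frac{2l-\lambda_j}{\lambda_j},$$

where the $\lambda_j$ are the eigenvalues of $L$, counted with multiplicity. Then

$$r^*\le C_l\,n^5(1+\sqrt T)\left(\rho_\infty e^{aT}+\rho_0\Pi_a^{-1/k}\right).\tag{4}$$

*Proof.* Since $r^*\le\rho_0$, we may assume $\Pi_a^{1/k}>2$. Collect the eigenvalues in $(0,a]$ in a diagonal matrix $\Lambda$, and corresponding orthonormal eigenvectors in $Q$. Set $P=lI-\Lambda$, $Z=Q^\top B$ and

$$W=\int_0^\infty e^{-Pt}ZZ^\top e^{-Pt}dt,\qquad\text{so that}\qquad PW+WP=ZZ^\top.$$

Let $w$ be the least eigenvalue of $W$, with unit eigenvector $\xi$. For $\phi=Q\xi$ we have $\|e^{LT}\phi\|\le e^{aT}$ and $\|\gamma\|_{L^2}=\sqrt w$. By Lemma 2, it suffices to show that $\sqrt w\le C_ln^2\Pi_a^{-1/k}$.

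We may assume $w>0$. The Lyapunov equation gives the classical pole reflection identity

$$\Lambda+ZZ^\top W^{-1}=lI+WPW^{-1}.$$

Taking determinants and dividing by $\det\Lambda$, we obtain

$$\Pi_a=\det\left(I_k+Z^\top W^{-1}\Lambda^{-1}Z\right).$$

The Lyapunov equation also gives $\|W^{-1}Z\|^2=\|W^{-1}P+PW^{-1}\|\le2l/w$. Since $\|\Lambda^{-1}Z\|\le n^2$, it follows that $\Pi_a^{1/k}\le1+n^2\sqrt{2l/w}$. Together with $\Pi_a^{1/k}>2$, this proves the claim. ∎

We next turn to chains, for which matching bounds can be obtained.

**Definition 2.** The *chain* has edges $(i,i+1)$ for $1\le i<n$, and agent $n$ is its only leader.

Appending further leaders after agent $n$, as in [7], does not change $r^*$. Their effect on agent $n$ can be absorbed in its input, and they can make their own edges decay as $e^{-lt}$.

The critical length will be $c_lT$, where

$$c_l=\begin{cases}\sqrt{2l},&0<l\le4,\\[1mm] \dfrac{l^2}{2\sqrt{l(l-2)}}\,\dfrac{\mathbf E(1-4/l)}{\mathbf K(1-4/l)},&l>4.\end{cases}\tag{5}$$

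Here $\mathbf K$ and $\mathbf E$ are the complete elliptic integrals of the first and second kind, as functions of the modulus.

Put $\lambda(\theta)=2-2\cos\theta$, $p(\theta)=l-\lambda(\theta)$ and $\beta=(l-4)_+$. Define $\theta_l\in(0,\pi]$ by $p(\theta_l)=\beta$. Let $\mu=d\theta/\pi$ on $[0,\theta_l]$, which is the limiting distribution of the modes that decay more slowly than the funnel.

For a measure $\sigma$ with bounded density on $[0,\theta_l]$, define the potential

$$U^\sigma(p)=\int\ln\left|\frac{p+p(\theta)}{p-p(\theta)}\right|d\sigma(\theta),\qquad \operatorname{Re}p\ge0.$$

It is continuous, harmonic off the image of the support of $\sigma$, and zero on the imaginary axis and at infinity.

**Lemma 3.** There is a function $H\ge0$, continuous on $\operatorname{Re}p\ge0$, harmonic in $\mathcal D=\{\operatorname{Re}p>0\}\setminus[\beta,l]$ and zero on $\partial\mathcal D$, with the following properties.

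(a) $\operatorname{Re}p-H(p)=U^\nu(p)$, where $d\nu=c(\theta)\,d\theta/\pi$, the function $c\ge0$ is continuous and strictly decreasing, and $c(0)=c_l$.

(b) $H(p(\theta+i\eta))\le(c_l+o(1))\eta$ as $\eta\downarrow0$, uniformly over real $\theta$ with $\operatorname{Re}p(\theta+i\eta)>0$.

*Proof.* Define

$$H(p)=\operatorname{Re}\int_l^pf(s)\,ds,\qquad f(s)=\frac{s^2-\kappa}{\sqrt{(s^2-l^2)(s^2-\beta^2)}},$$

using the branch with $f(s)=1+O(s^{-2})$ at infinity. If $\beta=0$, take $\kappa=0$, so that $H(p)=\operatorname{Re}\sqrt{p^2-l^2}$. Otherwise choose $\kappa\in(0,\beta^2)$ with $\int_0^\beta f=0$. The substitution $s=\beta\sin\alpha$ then gives $l^2-\kappa=l^2\mathbf E(\beta/l)/\mathbf K(\beta/l)$.

The form $f\,ds$ is imaginary along the slit $[\beta,l]$ and along the imaginary axis. Hence $H$ is single valued and, by the choice of $\kappa$, vanishes on both. The difference $H-\operatorname{Re}p$ has a limit at infinity, which is zero by the values on the imaginary axis. The minimum principle gives $H\ge0$.

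The normal derivative of $H$ on either side of the slit is $|f|$. Let $\nu$ be the measure with density $|f(p)|/\pi$ in the variable $p$. Then $\operatorname{Re}p-H$ and $U^\nu$ have the same distributional Laplacian and the same boundary values, so they coincide. Changing variables gives $c=|f(p)\lambda'(\theta)|$, that is,

$$c=\left|p\sqrt{\frac{4-l+p}{l+p}}\right|\quad(l\le4),\qquad c=\left|\frac{p^2-\kappa}{\sqrt{(l+p)(p+\beta)}}\right|\quad(l>4).\tag{6}$$

Both expressions increase strictly in $p\in[\beta,l]$ and equal $c_l$ at $p=l$. This proves (a).

For complex $\zeta$, (6) is the modulus of the gradient of $H(p(\zeta))$. Move vertically down from $\theta+i\eta$ until $p(\zeta)$ meets $\partial\mathcal D$, where $H=0$. The path has length at most $\eta$. Along it, $p$ stays within $O(\eta)$ of $[\beta,l]$, so (6) is at most $c_l+o(1)$. This proves (b). ∎

**Definition 3.** For $\tau>0$, a measure $0\le\sigma\le\mu$ is a *$\tau$-equilibrium measure* if $U^\sigma(p)\le\tau p$ on $[\beta,l]$, and $\sigma=\mu$ on the set of $\theta$ where $U^\sigma(p(\theta))<\tau p(\theta)$.

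In the input constructed below, $\sigma$ describes the modes that the leader cancels. The remaining slow modes are only reduced to the level $\rho_\infty$.

**Theorem 2.** Fix $l,\tau>0$. A $\tau$-equilibrium measure $\sigma$ exists. For any such measure, chains with $n\to\infty$ and $T/n\to\tau$ satisfy

$$\frac1n\ln\frac{r^*}{\rho_\infty}\longrightarrow\Phi(\tau):=\tau l-\max_{[\beta,l]}U^\sigma.\tag{7}$$

Moreover, $\Phi(\tau)=0$ for $\tau\le1/c_l$ and $\Phi(\tau)>0$ for $\tau>1/c_l$. If $l\le4$, then with $\omega(\theta)=\sqrt{l^2-p(\theta)^2}$ on $[0,\theta_l]$,

$$\Phi(\tau)=\max_{0\le\Omega\le l}\left\{\tau\Omega-\frac2\pi\int_{\omega(\theta)<\Omega}\operatorname{arccosh}\frac{\Omega}{\omega(\theta)}\,d\theta\right\}.\tag{8}$$

*Proof.* **Step 1: existence.** For $\theta,\theta'\in[0,\theta_l]$ we have $|\lambda(\theta)-\lambda(\theta')|\ge4\pi^{-2}|\theta-\theta'|^2$. Hence

$$0\le\ln\left|\frac{p(\theta)+p(\theta')}{p(\theta)-p(\theta')}\right|\le C_l+2\ln\frac1{|\theta-\theta'|}.\tag{9}$$

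This kernel is square integrable. The functional $\int(U^\sigma(p(\theta))-2\tau p(\theta))\,d\sigma$ is therefore weakly continuous on the weakly compact convex set $0\le\sigma\le\mu$, and it has a minimizer.

The first variation shows that $\sigma=\mu$ where $U^\sigma<\tau p$, and $\sigma=0$ where $U^\sigma>\tau p$. Thus $U^\sigma\le\tau\operatorname{Re}p$ on the support of $\sigma$, and hence everywhere by the maximum principle.

In Steps 2–4, $\sigma$ is any $\tau$-equilibrium measure, $U=U^\sigma$ and $\bar U=\max_{[\beta,l]}U$.

**Step 2: selection of modes.** The chain has eigenvalues $\lambda_j=\lambda(\theta_j)$, where $\theta_j=j\pi/n$ and $0\le j<n$. Let $\psi_j$ be orthonormal eigenvectors, and put $p_j=l-\lambda_j$ and $b_j=B^\top\psi_j$. Then $|b_0|=n^{-1/2}$ and $|b_j|=\sqrt{2/n}\cos(\theta_j/2)$ for $j\ge1$, so $n^{-2}\le|b_j|\le1$.

Call $j$ *slow* if $p_j\ge1/n$. Let $J$ consist of:

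- the slow $j$ with $\lfloor n\sigma[0,\theta_{j+1}]\rfloor>\lfloor n\sigma[0,\theta_j]\rfloor$;
- the largest slow index;
- one slow index $j_*\ge1$ with $U(p_{j_*})\to\bar U$.

Since $\sigma\le\mu$, the measures $n^{-1}\sum_{j\in J}\delta_{\theta_j}$ converge weakly to $\sigma$. If a slow $j$ is not in $J$, then $\sigma\ne\mu$ on $[\theta_j,\theta_{j+1}]$, so $U=\tau p$ somewhere on that interval. By uniform continuity,

$$U(p_j)=\tau p_j+o(1)\quad\text{uniformly over slow }j\notin J.\tag{10}$$

For an index set $I$, let $\mathcal B_I(p)=\prod_{j\in I}\frac{p-p_j}{p+p_j}$. We claim that

$$|\mathcal B_{J\setminus\{i\}}(p_i)|=e^{-nU(p_i)+o(n)}\quad\text{uniformly over slow }i.\tag{11}$$

Take logarithms and divide by $n$. By (9) and the spacing $\pi/n$, the points with $|\theta-\theta_i|\le\delta$ contribute $O(\delta\ln(1/\delta))$ to both the sum and the integral. Away from the diagonal the kernel is uniformly continuous, so weak convergence applies uniformly in $i$. Letting $\delta\to0$ proves (11). By (9), deleting one more factor does not affect (11).

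**Step 3: upper bound on $r^*$.** Put $J'=J\setminus\{0\}$ and

$$\phi=\sum_{j\in J'}\phi_j\psi_j,\qquad\phi_j=-\frac{2p_j}{b_j\,\mathcal B_{J'\setminus\{j\}}(p_j)}.$$

By partial fractions, the function $\gamma$ of Lemma 2 has Laplace transform $\mathcal B_{J'}-1$. For real $y$ we have $|\mathcal B_{J'}(iy)-1|\le\min(2,2nl/|y|)$. Plancherel's theorem gives $\|\gamma\|_{L^2}=O(\sqrt n)$.

By (11), $|\phi_j|=e^{nU(p_j)+o(n)}$. The index $j_*$ gives $\|\phi\|\ge e^{n\bar U+o(n)}$. The inequality $U(p_j)\le\tau p_j$ gives $\|e^{LT}\phi\|\le e^{lT+o(n)}$. Lemma 2 now yields $r^*\le\rho_0e^{-n\bar U+o(n)}$.

**Step 4: a matching input.** Let $\|\bar x(0)\|_\infty\le r$. After a translation, $\|x(0)\|\le n^{3/2}r$. Put $\xi_j=\psi_j^\top x$. Use $u=e^{-lt}v(t)$ on $[0,T]$ and $u=0$ afterwards, where $v$ has Laplace transform

$$\hat v(p)=-\sum_{j\in J}\frac{\xi_j(0)}{b_j}\,\frac{2p_j}{p+p_j}\,\frac{\mathcal B_{J\setminus\{j\}}(p)}{\mathcal B_{J\setminus\{j\}}(p_j)}.\tag{12}$$

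Below, $R$ denotes quantities of the form $\|x(0)\|e^{n\bar U+o(n)}$, with $o(n)$ independent of $x(0)$. The products $\mathcal B_I$ have modulus one on the imaginary axis, so $\|v\|_{L^2}\le R$ by (11).

For slow $i$ and $t\le T$,

$$\xi_i(t)=e^{-\lambda_it}\big[\xi_i(0)+b_i\hat v(p_i)\big]-b_ie^{-\lambda_it}\int_t^\infty e^{-p_is}v(s)\,ds.$$

The bracket vanishes if $i\in J$. Otherwise its modulus is at most $Re^{-p_iT}$, by (10), (11) and $U(p_i)\le\bar U$. The last term has modulus at most $\sqrt n\,e^{-lt}\|v\|_{L^2}$.

If $i$ is not slow, variation of constants gives directly

$$|\xi_i(t)|\le e^{-lt}e^{T/n}\left(|\xi_i(0)|+\sqrt T\|v\|_{L^2}\right).$$

Altogether,

$$\|x(t)\|\le\|x(0)\|\,e^{n\bar U+o(n)}e^{-lt},\qquad0\le t\le T.\tag{13}$$

For a suitable $r=\rho_0e^{-n\bar U-o(n)}$, the right side is less than $\frac12\rho_0e^{-lt}$. The funnel is then respected up to time $T$. Afterwards $\|x\|_\infty$ does not increase, so every edge stays below $\rho_\infty$, and the protocol reaches consensus. Since $\rho_0=\rho_\infty e^{lT}$, this proves (7).

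**Step 5: the threshold.** If $\tau c_l\le1$, Lemma 3(a) shows that $\tau\nu$ is a $\tau$-equilibrium measure with potential $\tau p$ on $[\beta,l]$. Hence $\Phi(\tau)=0$.

Suppose $\tau c_l>1$. The function $V=\tau U^\nu-U^\sigma$ is nonnegative on $[\beta,l]$, and hence on the half-plane. Near $\theta=0$, the measure $\tau\nu-\sigma\ge\tau\nu-\mu$ has positive density. Thus $V$ is superharmonic and not harmonic in a disc around $p=l$, which forces $V(l)>0$. So $U^\sigma(l)<\tau l$, while $U^\sigma(p)\le\tau p<\tau l$ for $p<l$. Therefore $\Phi(\tau)>0$.

**Step 6: the formula for $l\le4$.** Here $\omega'(\theta)=c(\theta)$. Let $\Theta$ be the inverse function of $\omega$, and put

$$h(\Omega)=\frac2\pi\int_0^\Omega\frac{\Theta'(\omega)\,d\omega}{\sqrt{\Omega^2-\omega^2}}=\frac2\pi\int_0^{\pi/2}\Theta'(\Omega\sin\alpha)\,d\alpha.$$

On $[0,l)$, the function $h$ increases continuously and strictly from $1/c_l$ to $\frac2\pi\int_0^{\theta_l}d\theta/p(\theta)=\infty$. Set $\Omega_s=0$ for $s\le1/c_l$, and $\Omega_s=h^{-1}(s)$ otherwise.

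Let $\nu_\Omega$ be the measure with distribution function $\pi^{-1}\sqrt{(\omega(\theta)^2-\Omega^2)_+}$. The proof of Lemma 3(a), applied to the slit $[0,\sqrt{l^2-\Omega^2}]$, shows that its potential at $p(\theta)$ is $p-\sqrt{(\Omega^2-\omega^2)_+}$. Fubini's theorem gives

$$\int_0^\infty\sqrt{(\omega^2-\Omega_s^2)_+}\,ds=\int_0^\omega\frac{y\,h(y)\,dy}{\sqrt{\omega^2-y^2}}=\Theta(\omega),$$

where the last step uses $\int_w^\omega y\,[(\omega^2-y^2)(y^2-w^2)]^{-1/2}dy=\pi/2$. This says that $\mu=\int_0^\infty\nu_{\Omega_s}ds$.

Consequently $\sigma=\int_0^\tau\nu_{\Omega_s}ds$ is at most $\mu$, equals $\mu$ where $\omega<\Omega_\tau$, and has potential

$$U^\sigma(p)=\tau p-\int_0^\tau\sqrt{(\Omega_s^2-\omega^2)_+}\,ds.$$

It is therefore a $\tau$-equilibrium measure.

We show that this potential is largest at $p=l$. Fix $\theta$ and write $\lambda=\lambda(\theta)$. Then

$$U^\sigma(l)-U^\sigma(p)=\int_0^\tau d(\Omega_s)\,ds,\qquad d(\Omega)=\lambda-\Omega+\sqrt{(\Omega^2-\omega^2)_+}.$$

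The function $d$ decreases on $[0,\omega]$ and then increases to $d(l)=0$. As a function of $\tau$, the integral thus first rises from zero and then falls to $U^\mu(l)-U^\mu(p)$. It suffices to check that this limit is nonnegative. The identity $\int_0^\pi\ln|\lambda-\lambda(\theta')|\,d\theta'=0$, valid for $\lambda\in[0,4]$, gives

$$\pi U^\mu(p)=\int_0^{\theta_l}\ln(2l-\lambda-\lambda(\theta'))\,d\theta'+\int_{\theta_l}^\pi\ln(\lambda(\theta')-\lambda)\,d\theta'.\tag{14}$$

Both integrands decrease in $\lambda$, as required.

It follows that $\Phi(\tau)=\int_0^\tau\Omega_s\,ds=\max_\Omega\{\tau\Omega-\int_0^\Omega h\}$. Integrating the definition of $h$ gives (8). ∎

**Remark 1.** By Lemma 1, the input of Step 4 also satisfies $|u(t)|\le\rho(t)$ after reducing $r$ by a factor $e^{o(n)}$. Moreover, the leader needs to measure only its own edge. With zero input on $[0,1]$, the norm $\|\bar x\|_\infty$ does not increase, and that measurement determines $\bar x$ because $L_e$ is irreducible and tridiagonal. Starting (12) at time 1 costs a factor $e^l$. This implementation assumes an exact model and exact measurements.

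**Remark 2.** The term $\Pi_a^{-1/k}$ in Theorem 1 is asymptotically sharp for each fixed $k$. Join the leaders of $k$ chains of $m$ agents by a path, and let $m\to\infty$ with $T/m\to\tau$. Up to time $T$, let each leader cancel its coupling to the other leaders and apply (12) with a common origin. By (13), and by (14), which holds for every $l$,

$$r^*\ge\rho_0e^{-mU^\mu(l)+o(m)},\qquad U^\mu(l)=\int\ln\frac{2l-\lambda}{\lambda}\,d\mu.$$

Joining the leaders perturbs $L$ by rank less than $k$, so the limiting eigenvalue distribution is unchanged. Thus (4) gives the reverse inequality with $U^\mu(l)$ replaced by $\min\{(l-a)\tau,\int_{\lambda<a}\ln\frac{2l-\lambda}{\lambda}\,d\mu\}$. The two exponents agree as $\tau\to\infty$ and then $a\uparrow l$.

For long chains, Theorem 2 gives only $r^*=\rho_\infty e^{o(n)}$. The next result shows that the leader cannot gain even a fixed factor.

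**Theorem 3.** Fix $l>0$ and $0<\delta<1$, and let $c_l$ be given by (5). There are $\varepsilon>0$ and $n_0$, depending only on $l$ and $\delta$, such that every chain with $n\ge n_0$ satisfies:

(i) if $n\le(1-\delta)c_lT$, then $r^*\ge e^{\varepsilon n}\rho_\infty$;

(ii) if $n\ge(1+\delta)c_lT$, then $\rho_\infty\le r^*\le(1+e^{-\varepsilon n})\rho_\infty$.

*Proof.* Increasing $\rho_0$ widens the funnel, so $r^*/\rho_\infty$ is nondecreasing in $T$. Part (i) therefore follows from Theorem 2 with $\tau=1/((1-\delta)c_l)$. Zero input gives the lower bound in (ii).

For the upper bound, scale so that $\rho_\infty=1$, and put $N=n-1$. Fix $c_l<c'<c''<(1+\delta)c_l$. Let $S=N/c''$, and define $\epsilon_0>0$ by $c'S=(1-3\epsilon_0)N$. For large $n$, the difference $S-T$ is at least a fixed positive multiple of $N$. Hence $\rho(S)-1$ is exponentially small in $N$, and $\rho(t)\le2e^{l(S-t)}$ on $[0,S]$.

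Orient the edges consistently and number them $z_0,\dots,z_{N-1}$, starting at the leader. Start them all at a value $0<r<\min(r^*,2)$, and take a successful input. With $z_N=0$,

$$\dot z_m=z_{m-1}-2z_m+z_{m+1},\qquad1\le m<N.\tag{15}$$

Let $z=(z_1,\dots,z_{N-1})$, let $A$ be the tridiagonal matrix with rows $(-1,2,-1)$, and let $e_1$ be the first unit vector. Then

$$z(S)=re^{-AS}\mathbf 1+y,\qquad y=G(A)e_1,\qquad G(\lambda)=\int_0^Se^{-\lambda(S-t)}z_0(t)\,dt.\tag{16}$$

In particular, $\|y\|_\infty\le\rho(S)+r\le4$. We show that the forced response $y$ is exponentially small near the far end.

The entire function $G$ satisfies $|G(\lambda)|\le2Se^{S(l-\operatorname{Re}\lambda)_+}$. Put $M=\max\{2S,\max_{[0,4]}|G|\}$. The function $\ln|G(l-p)|-SH(p)$ is subharmonic in $\mathcal D$ and bounded above by Lemma 3(a). It is at most $\ln M$ on $\partial\mathcal D$. The Phragmén–Lindelöf principle gives $|G(l-p)|\le Me^{SH(p)}$.

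Where $\operatorname{Re}p\le0$, we have $|G(l-p)|\le M$ directly. Thus, by Lemma 3(b), there is a fixed $\eta>0$ with

$$|G(\lambda(\theta+i\eta))|\le Me^{c'S\eta}\quad\text{for all real }\theta.$$

Expand $G(\lambda(\theta))\sin\theta=\sum_{q\ge1}a_q\sin q\theta$. Shifting the contour of the Fourier integral gives

$$|a_q|\le2M\cosh(\eta)\,e^{-\eta(q-(1-3\epsilon_0)N)}.\tag{17}$$

It remains to bound $M$. Diagonalizing $A$, with $\vartheta_j=j\pi/N$, gives

$$y_m=\frac2N\sum_{j=1}^{N-1}G(\lambda(\vartheta_j))\sin\vartheta_j\sin m\vartheta_j=a_m+\sum_{s\ge1}(a_{2sN+m}-a_{2sN-m}).\tag{18}$$

Hence $\sum_{m<N}|a_m|\le4N+\sum_{q\ge N}|a_q|$. Using $|\sin q\theta|\le q|\sin\theta|$ and then (17), we find

$$M\le2S+\sum_{q\ge1}q|a_q|\le2S+4N^2+2\sum_{q\ge N}q|a_q|\le2S+4N^2+o(1)M.$$

So $M=O(N^2)$, uniformly over all successful inputs. At $m=\lceil(1-\epsilon_0)N\rceil$, equations (17) and (18) now give $|y_m|=O(N^2e^{-2\epsilon_0\eta N})$.

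Finally, $1-(e^{-At}\mathbf 1)_m$ solves (15) with zero initial values and boundary values 1. By comparison, for every $\alpha>0$,

$$1-(e^{-AS}\mathbf 1)_m\le e^{(2\cosh\alpha-2)S}\left(e^{-\alpha m}+e^{-\alpha(N-m)}\right).$$

For a small fixed $\alpha$, this is exponentially small in $N$. Since $z_m(S)<\rho(S)$, equation (16) gives $r\le1+e^{-\varepsilon n}$ for some $\varepsilon>0$ and all large $n$. This bound is less than 2, so it also bounds $r^*$. ∎

We finally consider the star, for which [7] obtained the rate $l\le1$. The value 1 is in fact a barrier for every tree with few leaders.

**Proposition 1.** Fix $l>1$. Along any sequence of trees, leader sets and funnels with $\ln n=o(T)$ and $kT=o(n)$,

$$r^*\le\rho_\infty e^{(1+o(1))T}.$$

On a star, zero input gives $r^*\ge\frac12\rho_\infty e^T$.

*Proof.* Fix $a\in(1,l)$. By the matrix-tree theorem,

$$\Pi_a\ge\prod_{\lambda_j>0}\max(1,a/\lambda_j)\ge a^{n-1}/n.$$

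Hence $\rho_0\Pi_a^{-1/k}\le\rho_\infty e^{lT}n\,a^{-(n-1)/k}$, which is eventually at most $\rho_\infty$. The prefactor in (4) is $e^{o(T)}$, so $r^*\le\rho_\infty e^{(a+o(1))T}$. Now let $a\downarrow1$.

For a star with all edges oriented towards the centre, $L_e=I+\mathbf 1\mathbf 1^\top$. Therefore

$$e^{-L_et}=e^{-t}\left(I-\frac{1-e^{-(n-1)t}}{n-1}\mathbf 1\mathbf 1^\top\right),$$

whose induced maximum norm is at most $2e^{-t}$. Since $\rho_\infty e^{T-t}\le\rho(t)$ for all $t\ge0$, the claim follows. ∎

## IV. EXAMPLES

We illustrate the results analytically, using the two decay rates simulated in [7].

**Example 1.** The critical length is $\sqrt2\ln(\rho_0/\rho_\infty)$ for $l=1$ and $\ln(\rho_0/\rho_\infty)$ for $l=2$. Each factor of ten in $\rho_0/\rho_\infty$ therefore adds about 3.26 and 2.30 agents to it, respectively.

For $l=2$ we have $\omega=2\sin\theta$ and $h(\Omega)=\mathbf K(\Omega/2)/\pi$. Thus

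$$\Phi(\tau)=\max_{0\le s\le1}\left\{2\tau s-\frac2\pi\int_0^s\mathbf K(y)\,dy\right\}.$$

In particular, $\Phi(\tau)\sim\frac{8\sqrt2}{3}(\tau-\frac12)^{3/2}$ as $\tau\downarrow\frac12$.

**Example 2.** On the chain, the law of [7] has the form $u=-g(t)(x_n-x_{n-1})$ along each trajectory, with $g(t)\ge0$. The edge dynamics then preserve nonnegativity, so (15) gives $z(t)\ge e^{-At}z(0)$ for nonnegative initial data.

Take $N\ge2$ and $z_m(0)=r\sin(m\pi/N)$. Evaluating at time $T$ shows that success requires

$$r\le4\rho_\infty e^{\pi^2T/N^2},$$

whatever the gain. That law can therefore improve on $\rho_\infty$ by an unbounded factor only when $n=o(\sqrt T)$. By Theorem 3, suitable inputs extend this range to $(1-\delta)c_lT$, and no input extends it to $(1+\delta)c_lT$.

## V. CONCLUSIONS

We have bounded what arbitrary leader inputs can achieve under a common exponential funnel. For long chains, allowing the funnel to start wider than the initial errors replaces the limit of three followers by the critical length $c_lT$. We found the exact exponential order of the tolerance when $n$ is proportional to $T$, and showed that beyond the critical length the leader gains a vanishing amount in the worst case. In the regime of Proposition 1, no tree improves on the exponent of the uncontrolled star.

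Open questions include the exact exponent for leaders placed inside a chain, good estimates for short chains, and the effect of measurement noise on the input (12).

## REFERENCES

[1] A. C. Antoulas, D. C. Sorensen, and Y. Zhou. On the decay rate of Hankel singular values and related issues. *Systems & Control Letters*, 46, 2002.

[2] C. P. Bechlioulis and G. A. Rovithakis. Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance. *IEEE Transactions on Automatic Control*, 53(9), 2008.

[3] B. Beckermann and A. Gryson. Extremal rational functions on symmetric discrete sets and superlinear convergence of the ADI method. *Constructive Approximation*, 32, 2010.

[4] P. Borwein, T. Erdélyi, and J. Zhang. Müntz systems and orthogonal Müntz–Legendre polynomials. *Transactions of the American Mathematical Society*, 342, 1994.

[5] V. S. Buyarov and E. A. Rakhmanov. Families of equilibrium measures in an external field on the real axis. *Sbornik: Mathematics*, 190, 1999.

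[6] T. K. Carne. A transmutation formula for Markov chains. *Bulletin des Sciences Mathématiques*, 109, 1985.

[7] F. Chen and D. V. Dimarogonas. Consensus control for leader-follower multi-agent systems under prescribed performance guarantees. arXiv:1904.12771, 2019.

[8] F. Chen and D. V. Dimarogonas. Further results on leader-follower multi-agent formation control with prescribed performance guarantees. In *IEEE Conference on Decision and Control*, 2020.

[9] F. Chen and D. V. Dimarogonas. Leader-follower formation control with prescribed performance guarantees. *IEEE Transactions on Control of Network Systems*, 8(1), 2021.

[10] F. Chen and D. V. Dimarogonas. On topological conditions for enabling transient control in leader-follower networks. arXiv:2312.03246, 2023.

[11] H. O. Fattorini and D. L. Russell. Exact controllability theorems for linear parabolic equations in one space dimension. *Archive for Rational Mechanics and Analysis*, 43, 1971.

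[12] O. Glass. On the cost of reaching an attainable state for the boundary-controlled 1-D heat equation. arXiv:2609.08842, 2026.

[13] M. Mesbahi and M. Egerstedt. *Graph Theoretic Methods in Multiagent Networks*. Princeton University Press, 2010.

[14] L. Miller. Geometric bounds on the growth rate of null-controllability cost for the heat equation in small time. *Journal of Differential Equations*, 204, 2004.

[15] R. Olfati-Saber and R. M. Murray. Consensus problems in networks of agents with switching topology and time-delays. *IEEE Transactions on Automatic Control*, 49(9), 2004.

[16] A. Olshevsky. Eigenvalue clustering, control energy, and logarithmic capacity. arXiv:1511.00205, 2015.

[17] F. Pasqualetti, S. Zampieri, and F. Bullo. Controllability metrics, limitations and algorithms for complex networks. *IEEE Transactions on Control of Network Systems*, 1(1), 2014.

[18] E. A. Rakhmanov. Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. *Sbornik: Mathematics*, 187, 1996.

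[19] H. J. Sussmann and P. V. Kokotović. The peaking phenomenon and the global stabilization of nonlinear systems. *IEEE Transactions on Automatic Control*, 36(4), 1991.

[20] S. Xiang. Quantitative rapid and finite time stabilization of the heat equation. arXiv:2010.04696, 2020.
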